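# Ordering Finite-State Markov Channels by Exact Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Earlier orderings of finite-state Markov channels give sufficient conditions for one channel to have less mutual information than another. We ask when one channel can be converted into another exactly, for every input sequence, by a stationary encoder and decoder that share randomness and may have unbounded delay. This is the stationary form of Shannon's inclusion ordering. For channels with finite input alphabets and regular, input-independent state chains, we show that strictly larger capacity is always sufficient. We also settle the case of equal capacities when the states are binary symmetric channels with inversion probabilities below 1/2: a conversion then exists only if the two channels have the same input-output law. The ordering is thus completely determined on this class, which contains the Gilbert-Elliott channels and their analogues with any number of states.

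## I. Introduction

In a finite-state Markov channel, a hidden Markov chain decides which of several memoryless channels acts at each time [3], [4]. These channels have many parameters, so it is useful to know when a result about one of them can be transferred to another.

Eckford, Kschischang and Pasupathy [2] ordered Markov channels by their performance under iterative decoding. Eckford [1] ordered them by mutual information with iid inputs, and asked for an ordering that allows general inputs. Both orderings compare channels with different numbers of states, and both give only sufficient conditions.

Their predecessor is Shannon's *inclusion* ordering [5]. One channel includes another if it can reproduce it exactly, by processing at the input and output under the control of shared randomness. Inclusion transfers every input distribution and every communication scheme from the second channel to the first. In this paper we study it for Markov channels, with processing that is stationary in time and may have unbounded delay. We prove the following.

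- For finite input alphabets and regular state chains, a Markov channel includes **every** Markov channel of strictly smaller capacity.
- If the states of both channels are binary symmetric channels (BSCs) with inversion probabilities below 1/2, and the capacities are equal, then **neither** includes the other unless their input-output laws coincide.

For the latter class, then, the ordering by mutual information is the inclusion ordering, except that distinct channels which tie are incomparable. In particular, Ornstein's theorem that Bernoulli sources of equal entropy are isomorphic has no counterpart for these channels.

Nasser [6] characterized inclusion for single uses of finite channels. The reverse Shannon theorem [7] shows that memoryless channels of equal capacity simulate one another with asymptotic efficiency one, and second-order corrections are studied in [8]. Those results allow an error or an overhead. When block codes must simulate exactly, capacity does not determine the answer. Haddadpour *et al.* [9] found obstructions from Rényi capacities, and showed that an erasure channel with erasure probability $\epsilon$ exactly simulates a BSC($p$) if and only if $\epsilon\le 2p$. For stationary codes and $0<p<1/2$, our theorem gives the condition $\epsilon<h_2(p)$, where $h_2$ is the binary entropy function.

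The closest results on stationary codes concern sources. Gray, Ornstein and Dobrushin [10] and Kieffer [11] transmitted sources with zero error below capacity. Marton [12], [13] found that isomorphisms of memoryless correlated sources are rigid, which is the nearest precedent for our equal-capacity result. Our channels have hidden memory, and the conversion is randomized and is not assumed to be invertible.

Our proof for unequal capacities assembles known devices: iterated error-free coding [14], one-shot channel simulation [15], bracket matching [16], and cutting a Markov chain by side information [1], [3]. The main new argument is for equal capacities. There we show that the encoder must be lossless, then that it must be an interleaver with bit flips, and finally that the two noise laws must agree.

Section II gives the channel model and Section III defines the ordering. Section IV contains the theorem, its proof and examples. Three lemmas are proved in the Appendix.

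## II. Model

Sequences are indexed by $\mathbb Z$ and written in bold, $X_i^j$ denotes $(X_i,\dots,X_j)$, and logarithms are to base 2.

A *Markov channel* $\mathsf c$ has a finite input alphabet $\mathcal X$, a standard Borel output alphabet, and a finite state set $\mathcal S$. The state sequence $\mathbf S$ is a stationary, regular (irreducible and aperiodic) Markov chain, independent of the input. Given the states and the input $\mathbf x$, the outputs are independent, and the law of $Y_t$ is a fixed function of $(x_t,S_t)$.

Let $C_n=\max I(X_1^n;Y_1^n)$, where the maximum is over all input laws. Using independent inputs on consecutive blocks shows that $C_{n+k}\ge C_n+C_k$. Hence the capacity is

$$C(\mathsf c)=\lim_n \frac{C_n}{n}=\sup_n \frac{C_n}{n}. \tag{1}$$

It is also the supremum of the information rate $I[\mathsf c](X;Y)=\lim_n n^{-1}I(X_1^n;Y_1^n)$ over stationary inputs. Indeed, independent optimal blocks of length $n$, with a uniformly random phase, give a rate of at least $C_n/n$.

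Two subclasses are needed for equal capacities.

**Non-inverting channels.** Here the input is binary and the output is $Y_t=(x_t\oplus Z_t,V_t)$. Given the states, the pairs $(Z_t,V_t)$ are independent, with laws depending only on $S_t$, and

$$\theta_t:=1-2\Pr(Z_t=1\mid S_t,V_t)\in[0,1].$$

We call $\mathbf Z$ the *noise sequence*; $V_t$ is soft information. The states may be BSCs with inversion probability at most 1/2, or binary antipodal Gaussian channels with nonnegative gain. They may also be erasure channels, where $V_t$ flags an erasure and $Z_t$ is then a fair bit.

**The class $\mathcal G$.** This consists of the non-inverting channels without soft information in which the states with inversion probability below 1/2 contain a cycle of the transition graph. The last condition is automatic if all inversion probabilities are below 1/2. A channel in $\mathcal G$ is determined by the law of its noise sequence. Uniform iid inputs are optimal, and $C_n=n-H(Z_1^n)$.

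## III. Converting Markov channels

### A. Stationary inclusion

**Definition.** We say that $\mathsf c$ *includes* $\mathsf c'$, and write $\mathsf c\sqsupseteq\mathsf c'$, if there are a stationary process $\mathbf R$ with values in a standard Borel space and Borel maps $e,d$ with the following properties.

- Each map commutes with the simultaneous time shift of its two arguments.
- Fix any input sequence $\mathbf x'$ for $\mathsf c'$. Draw $\mathbf R$ independently of the states and noise of $\mathsf c$, and let $\mathbf Y$ be the response of $\mathsf c$ to $\mathbf X=e(\mathbf x',\mathbf R)$. Then $\mathbf Y'=d(\mathbf Y,\mathbf R)$ has exactly the law of the response of $\mathsf c'$ to $\mathbf x'$.

The first property expresses that one use of $\mathsf c$ is spent per use of $\mathsf c'$. Independent stationary noise used at only one terminal can be made part of $\mathbf R$. Conversions compose, using independent shared randomness, so the relation is transitive.

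**Example 1.** Let $\mathsf c$ be the Gilbert-Elliott channel of [1], which changes state with probability 0.1 and has inversion probabilities $(0.1,0.3)$. Adding BSC(0.1) noise at its output gives a channel $\mathsf c^*$ with inversion probabilities $(0.18,0.34)$, so $\mathsf c\sqsupseteq\mathsf c^*$. The mixing operator of [1] combines these two channels into a channel $\mathsf c'$ with four equiprobable states. The argument in [1] bounds the mutual information of $\mathsf c'$, but does not convert $\mathsf c$ into $\mathsf c'$.

### B. Blocks and queues

It is enough to construct a *blockwise* conversion. This means that time is cut into blocks of length $n$, the shared randomness is a stationary sequence indexed by the blocks, and the maps commute with a shift by one block. To obtain a stationary conversion, give the block boundaries a uniformly random phase and record them in $\mathbf R$. Both channels are stationary, so the conversion is exact for each phase.

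We will also need to move bits between blocks. Suppose that block $b$ produces $a_b$ bits and has room for $s_b$ bits, and that

$$\sup_{k\ge0}\ \sum_{j=b}^{b+k}(s_j-a_j)=\infty\qquad\text{for every } b. \tag{2}$$

For each block in order, write $a_b$ opening brackets followed by $s_b$ closing brackets. By (2), every opening bracket has a matching closing bracket. This assigns a distinct slot to every bit, by a rule that depends only on $(a_b,s_b)_b$ and commutes with shifts. Unused slots are filled with zeros.

Our constructions are defined outside shift-invariant Borel sets that have probability zero for each input. On these sets the maps return a constant sequence.

## IV. Main result

### A. Definitions and notation

For jointly stationary processes $\mathbf X,\mathbf G$, with $\mathbf X$ finite-valued, put

$$h(\mathbf X\mid\mathbf G)=H(X_0\mid X_{-\infty}^{-1},\mathbf G).$$

We use two standard identities, for jointly stationary processes with $\mathbf X$ and $\mathbf X'$ finite-valued:

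$$h(\mathbf X\mid\mathbf Y,\mathbf G)=\lim_n \tfrac1n H(X_1^n\mid Y_1^n,\mathbf G), \tag{3}$$

$$h(\mathbf X,\mathbf X'\mid\mathbf G)=h(\mathbf X\mid\mathbf G)+h(\mathbf X'\mid\mathbf X,\mathbf G). \tag{4}$$

For (3), expand the block entropy as $\sum_{t=1}^nH(X_0\mid X_{1-t}^{-1},Y_{1-t}^{n-t},\mathbf G)$ and use martingale convergence. Identity (4) follows from (3) and the chain rule.

For a finite set $A\subset\mathbb Z$, let $\chi_A(\mathbf x)=\prod_{t\in A}(-1)^{x_t}$. These functions form an orthonormal basis under the uniform iid law, and their expectations determine the law of any binary process. For $\mathsf c'\in\mathcal G$ we have

$$C(\mathsf c')=1-h(\mathbf Z'),\qquad \varphi'_A:=E\chi_A(\mathbf Z')=E\prod_{t\in A}\theta'_t>0. \tag{5}$$

Positivity holds because the chain can follow a cycle of states with $\theta'>0$ for any finite time.

### B. Result

**Theorem 1.** Let $\mathsf c$ and $\mathsf c'$ be Markov channels as in Section II.

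**(a)** If $C(\mathsf c)>C(\mathsf c')$, then $\mathsf c\sqsupseteq\mathsf c'$. If $C(\mathsf c)<C(\mathsf c')$, then $\mathsf c\not\sqsupseteq\mathsf c'$.

**(b)** Suppose that $C(\mathsf c)=C(\mathsf c')$, that $\mathsf c$ is non-inverting, and that $\mathsf c'\in\mathcal G$. Then $\mathsf c\sqsupseteq\mathsf c'$ if and only if their noise sequences have the same law.

In particular, for $\mathsf c,\mathsf c'\in\mathcal G$, with any numbers of states,

$$\mathsf c\sqsupseteq\mathsf c'\iff C(\mathsf c)>C(\mathsf c')\ \text{ or the two channels have the same input-output law.}$$

The proof uses five lemmas. The first two are proved in Appendices A and B. In them, $\mathsf b_{n,\rho}$ denotes the noiseless channel that carries $\lfloor n\rho\rfloor$ bits in each block of length $n$.

**Lemma 1.** If $0<\rho<C(\mathsf c)$, then for all large $n$ there is an exact blockwise conversion of $\mathsf c$ into $\mathsf b_{n,\rho}$.

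**Lemma 2.** If $\rho>C(\mathsf c')$, then for all large $n$ there is an exact blockwise conversion of $\mathsf b_{n,\rho}$ into $\mathsf c'$.

In the next two lemmas, a conversion of $\mathsf c$ into $\mathsf c'$ is driven by a stationary input $\mathbf X'$, independent of $\mathbf R$ and of the randomness in $\mathsf c$. The processes $\mathbf X',\mathbf R,\mathbf X,\mathbf Y,\mathbf Y'$ are then jointly stationary.

**Lemma 3.** For any such conversion and input,

$$I[\mathsf c'](X';Y')\le h(\mathbf X')-h(\mathbf X'\mid\mathbf Y,\mathbf R)\le C(\mathsf c).$$

*Proof.* By (3), the left side equals $h(\mathbf X')-h(\mathbf X'\mid\mathbf Y')$. The first inequality follows because $\mathbf Y'$ is a function of $(\mathbf Y,\mathbf R)$.

Since $\mathbf X$ is a function of $(\mathbf X',\mathbf R)$, identity (4) gives

$$\begin{aligned}
h(\mathbf X')=h(\mathbf X'\mid\mathbf R)&=h(\mathbf X\mid\mathbf R)+h(\mathbf X'\mid\mathbf X,\mathbf R),\\
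h(\mathbf X'\mid\mathbf Y,\mathbf R)&=h(\mathbf X\mid\mathbf Y,\mathbf R)+h(\mathbf X'\mid\mathbf X,\mathbf Y,\mathbf R).
\end{aligned}$$

The last terms on the two lines agree, because $\mathbf Y$ and $\mathbf X'$ are conditionally independent given $(\mathbf X,\mathbf R)$. By (3), the difference of the two lines is therefore $\lim_n n^{-1}I(X_1^n;Y_1^n\mid\mathbf R)$, which is at most $C(\mathsf c)$. ∎

The conversion in Lemma 2 discards information about its input. The next lemma shows that this is impossible when there is no capacity to spare.

**Lemma 4.** Let $\mathsf c$ be any Markov channel and let $\mathsf c'\in\mathcal G$, with $C(\mathsf c)=C(\mathsf c')$ and $\mathsf c\sqsupseteq\mathsf c'$. Let $\mathbf X'$ be uniform iid. Then, for every finite $A$,

$$E[\chi_A(\mathbf X')\mid\mathbf Y,\mathbf R]=\varphi'_A\,\chi_A(\mathbf Y'), \tag{6}$$

$$E[\chi_A(\mathbf Y')\mid\mathbf X',\mathbf R]=\varphi'_A\,\chi_A(\mathbf X'). \tag{7}$$

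Moreover, $\mathbf X'$ is almost surely a function of $(\mathbf X,\mathbf R)$.

*Proof.* Put $\mathbf Z'=\mathbf X'\oplus\mathbf Y'$. The conversion is exact, so $\mathbf Z'$ has the noise law of $\mathsf c'$ and is independent of $\mathbf X'$. Given $(\mathbf Y,\mathbf R)$, the symbols $X'_t$ and $Z'_t$ determine each other. Lemma 3 and (5) thus give

$$h(\mathbf Z'\mid\mathbf Y,\mathbf R)=h(\mathbf X'\mid\mathbf Y,\mathbf R)\ge1-C(\mathsf c)=h(\mathbf Z').$$

Conditioning cannot increase entropy, so equality holds. Hence each $Z'_t$ is conditionally independent of $(\mathbf Y,\mathbf R)$ given the earlier symbols of $\mathbf Z'$. By the chain rule, for $s<\min A$,

$$E[\chi_A(\mathbf Z')\mid (Z'_t)_{t\le s},\mathbf Y,\mathbf R]=E[\chi_A(\mathbf Z')\mid (Z'_t)_{t\le s}].$$

The state chain of $\mathsf c'$ is regular, so the right side tends uniformly to $\varphi'_A$ as $s\to-\infty$. Therefore $E[\chi_A(\mathbf Z')\mid\mathbf Y,\mathbf R]=\varphi'_A$ for every $A$. This proves (6), and shows that $\mathbf Z'$ is independent of $(\mathbf Y,\mathbf R)$.

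For $A\ne\emptyset$, conditioning (6) on $\mathbf R$ gives $0=\varphi'_AE[\chi_A(\mathbf Y')\mid\mathbf R]$. Since $\varphi'_A>0$, the process $\mathbf Y'$ is uniform iid and independent of $\mathbf R$. Thus $\mathbf Z',\mathbf Y',\mathbf R$ are mutually independent, and so $(\mathbf X',\mathbf Y')$ is independent of $\mathbf R$. This gives (7).

Finally, the conditional law of $\mathbf Y$ given $(\mathbf X',\mathbf R)$ depends only on $\mathbf X$. The left side of (7) is consequently a function of $(\mathbf X,\mathbf R)$. Taking $A=\{t\}$ shows that $X'_t$ is such a function too. ∎

The last lemma is proved in Appendix C.

**Lemma 5.** Let $\mathbf Z,\mathbf Z'$ be the noise sequences of two non-inverting Markov channels. Let $\sigma$ be a random permutation of $\mathbb Z$ such that $(\sigma(i)-i)_{i\in\mathbb Z}$ is stationary. Suppose that, for almost every fixed value of $\sigma$, the sequence $(Z_{\sigma(i)})_i$ has the law of $\mathbf Z'$. Then $\mathbf Z$ has the law of $\mathbf Z'$.

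*Proof of Theorem 1(a).* If $C(\mathsf c)>C(\mathsf c')$, choose $\rho$ strictly between the two capacities. Compose the conversions of Lemmas 1 and 2 for one large $n$, and randomize the phase as in Section III-B.

Conversely, if $\mathsf c\sqsupseteq\mathsf c'$, take the supremum over stationary inputs in Lemma 3. This gives $C(\mathsf c')\le C(\mathsf c)$. ∎

*Proof of Theorem 1(b).* If the noise laws agree, the decoder simply discards $\mathbf V$. For the other direction, suppose that $\mathsf c\sqsupseteq\mathsf c'$, and drive the conversion with a uniform iid input $\mathbf X'$.

*Step 1: the encoder preserves the uniform law.* By Lemma 4, $\mathbf X$ and $\mathbf X'$ determine each other given $\mathbf R$. Hence (4) gives $h(\mathbf X\mid\mathbf R)=h(\mathbf X'\mid\mathbf R)=1$. As $\mathbf X$ is binary, it is uniform iid and independent of $\mathbf R$.

Given $\mathbf R$, the families $\{\chi_A(\mathbf X')\}$ and $\{\chi_B(\mathbf X)\}$ are therefore orthonormal bases of the same $L^2$ space. For nonempty $A$ and $B$, put

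$$a_{A,B}=E[\chi_A(\mathbf X')\chi_B(\mathbf X)\mid\mathbf R].$$

Both bases contain the constant function, so Parseval's identity gives, almost surely,

$$\sum_{B\neq\emptyset} a_{A,B}^2=1,\qquad \sum_{A\neq\emptyset} a_{A,B}^2=1. \tag{8}$$

*Step 2: both bases diagonalize one operator.* For a bounded function $F$ of $(\mathbf X,\mathbf R)$, define

$$\mathcal LF=E\big[\,E[F\mid\mathbf Y,\mathbf R]\ \big|\ \mathbf X,\mathbf R\,\big].$$

This is the operator underlying maximal correlation [17]. It is symmetric given $\mathbf R$, because

$$E[G\,\mathcal LF\mid\mathbf R]=E\big[\,E[F\mid\mathbf Y,\mathbf R]\,E[G\mid\mathbf Y,\mathbf R]\ \big|\ \mathbf R\,\big].$$

Conditioning on $(\mathbf X,\mathbf R)$ is the same as conditioning on $(\mathbf X',\mathbf R)$. So (6) and (7) give

$$\mathcal L\chi_A(\mathbf X')=\lambda'_A\,\chi_A(\mathbf X'),\qquad \lambda'_A:=(\varphi'_A)^2.$$

For the channel $\mathsf c$, let

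$$\tau_B=E[\chi_B(\mathbf Z)\mid\mathbf V]=E\Big[\prod_{t\in B}\theta_t\ \Big|\ \mathbf V\Big]\ge0,\qquad \lambda_B=E\tau_B^2.$$

By Step 1, $\mathbf X\oplus\mathbf Z$ is independent of $(\mathbf Z,\mathbf V,\mathbf R)$. Also $(\mathbf Z,\mathbf V)$ is independent of $(\mathbf X,\mathbf R)$. Hence

$$E[\chi_B(\mathbf X)\mid\mathbf Y,\mathbf R]=\tau_B\,\chi_B(\mathbf X\oplus\mathbf Z). \tag{9}$$

Conditioning (9) on $(\mathbf X,\mathbf R)$ gives $\mathcal L\chi_B(\mathbf X)=\lambda_B\,\chi_B(\mathbf X)$. By the symmetry of $\mathcal L$,

$$(\lambda'_A-\lambda_B)\,a_{A,B}=0\quad\text{almost surely}. \tag{10}$$

*Step 3: the encoder permutes and flips bits.* If $i\in B$, then $0\le\tau_B\le\tau_{\{i\}}$. Thus the largest value of $\lambda_B$ over nonempty sets is $\lambda:=\lambda_{\{0\}}$. Likewise the largest value of $\lambda'_A$ is $\lambda'_{\{0\}}>0$. By (8) and (10), the two families take the same values, so $\lambda=\lambda'_{\{0\}}$.

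If $\lambda=1$, both noise sequences vanish and the proof is complete. Assume then that $0<\lambda<1$. We claim that

$$\lambda_B<\lambda\quad\text{and}\quad\lambda'_B<\lambda\qquad\text{whenever } |B|\ge2. \tag{11}$$

Suppose that $\lambda_B=\lambda$ and that $B$ contains $i<j$. Then $\tau_{\{i,j\}}=\tau_{\{i\}}$ almost surely, so $E[\theta_i(1-\theta_j)]=0$. By stationarity, $\theta_0>0$ almost surely implies $\theta_{k(j-i)}=1$ for every $k\ge1$. Letting $k\to\infty$ and using regularity of the chain gives

$$\Pr(\theta_0>0)=\Pr(\theta_0>0)\Pr(\theta_0=1).$$

This forces $\lambda\in\{0,1\}$, a contradiction. The same argument applies to $\mathsf c'$, which proves (11).

By (10) and (11), $a_{A,B}=0$ whenever exactly one of $A,B$ is a singleton. Writing $a_{ij}=a_{\{i\},\{j\}}$, we obtain

$$(-1)^{X'_i}=\sum_j a_{ij}(-1)^{X_j}.$$

Condition this identity on $\mathbf R$ and on finitely many of the $X_j$. The left side stays in $[-1,1]$ and all sign patterns occur, so $\sum_j|a_{ij}|\le1$. Since also $\sum_ja_{ij}^2=1$, each row of $(a_{ij})$ has a single nonzero entry, equal to $\pm1$. Call its position $\sigma(i)$.

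The columns have norm one by (8), so $\sigma$ is a permutation of $\mathbb Z$, determined by $\mathbf R$. By joint stationarity, $\sigma(i)-i$ is a fixed function of $\mathbf R$ shifted by $i$ places. Hence $(\sigma(i)-i)_i$ is stationary.

*Step 4: the noise laws agree.* We now have $\chi_A(\mathbf X')=\pm\chi_{\sigma(A)}(\mathbf X)$, with a sign determined by $\mathbf R$. Comparing absolute values in (6) and (9) gives

$$\varphi'_A=\tau_{\sigma(A)}\quad\text{almost surely, for every finite } A.$$

As $\mathbf V$ is independent of $\mathbf R$, we may fix $\mathbf R$ and average over $\mathbf V$. For almost every fixed $\sigma$, this gives $E\chi_{\sigma(A)}(\mathbf Z)=\varphi'_A$ for all $A$. Thus $(Z_{\sigma(i)})_i$ has the law of $\mathbf Z'$, and Lemma 5 completes the proof. ∎

### C. Discussion

On $\mathcal G$, capacity equals the mutual information under uniform iid inputs. Every strict inequality between these mutual informations therefore comes from a conversion that is valid for all inputs. In this sense Theorem 1 extends the ordering of [1] to general inputs, with the difference that the input is encoded before it enters the better channel.

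**Example 2.** In Example 1, $C(\mathsf c)\ge C_1=1-h_2(0.2)>0.278$. Revealing the states of $\mathsf c'$ gives

$$C(\mathsf c')\le1-\tfrac14\big[h_2(0.1)+h_2(0.3)+h_2(0.18)+h_2(0.34)\big]<0.262.$$

So the two-state channel reproduces the four-state channel exactly. It also includes every BSC of smaller capacity, and is included in every BSC of larger capacity. Its noise is not iid, so it is incomparable with the BSC of the same capacity.

**Example 3.** Let $0<p<1/2$. By part (a), the erasure channel with erasure probability $\epsilon$ includes the BSC($p$) if $\epsilon<h_2(p)$, and does not if $\epsilon>h_2(p)$. At $\epsilon=h_2(p)$ its noise is iid with parameter $\epsilon/2>p$, so part (b) rules out inclusion.

Unbounded delay cannot be removed from part (a), even by allowing a finite decoding window of random length. Let $\mathsf c'$ have a noiseless state that may repeat and a noisy BSC state that never repeats, so that it never makes two consecutive errors. Let $\mathsf c$ be a BSC($p$) of larger capacity, with $p>0$. Under the all-ones input, $Y'_0Y'_1=11$ has positive probability. If finite windows sufficed, some finite pattern of $\mathbf Y$ would force this outcome for a set of values of $\mathbf R$ of positive probability. That pattern also has positive probability under the all-zeros input, where the outcome is forbidden.

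Some restriction is also needed in part (b). The noiseless binary channel includes the quaternary erasure channel with erasure probability 1/2, although both have capacity 1. To see this, put the erasure pattern in $\mathbf R$ and send the two bits of each unerased symbol by bracket matching. Condition (2) holds by the recurrence of simple random walk. We have not classified equal-capacity pairs outside the scope of part (b). In particular, the case where both channels have soft outputs remains open.

## Appendix

### A. Proof of Lemma 1

We use the coding theorem for indecomposable finite-state channels [19, Theorems 4.6.4 and 5.9.2]:

> If $0<\rho_1<C(\mathsf c)$ and $\varepsilon>0$, then for all large $n$ there is a code of length $n$, carrying $\lceil n\rho_1\rceil$ bits, whose error probability is at most $\varepsilon$ for every message and every state preceding the block.

It is stated there for finite output alphabets. For a general output alphabet, choose $k$ with $C_k>k\rho_1$, and quantize the output finely enough to preserve this inequality. By (1), the quantized channel has capacity above $\rho_1$.

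Fix $\rho<\rho_1<C(\mathsf c)$. For $j\ge1$ let $N_j=2^{q+j}$, where $q\ge1$ is so large that

$$\delta:=\prod_{j\ge1}(1-2/N_j)>\rho/\rho_1.$$

Put $\varepsilon_j=1/(2N_{j+1}^2)$ for $j\ge0$. For large $n$, take a code as above with $m_0=\lceil n\rho_1\rceil\ge q+1$ bits and error probability at most $\varepsilon_0$. Call it the level-0 code.

*Higher levels.* Following Elias [14], we iterate. A level-$j$ message consists of $N_j-2$ level-$(j-1)$ messages, so it has $m_j=(N_j-2)m_{j-1}$ bits. Append two parity symbols, using a systematic Reed-Solomon code of length $N_j$ and distance 3 over the field with $2^{m_{j-1}}$ elements. This code exists because $m_{j-1}\ge q+j$. Send each of the $N_j$ symbols with the level-$(j-1)$ code.

The level-$j$ code has error probability at most $\varepsilon_j$, for every message and preceding state. Indeed, by induction each of its $N_j$ parts fails with conditional probability at most $\varepsilon_{j-1}$, given all earlier states and outputs. Decoding fails only if two parts fail, and

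$$\binom{N_j}{2}\varepsilon_{j-1}^2\le\frac1{8N_j^2}=\varepsilon_j.$$

*Stationary arrangement.* The blocks of length $n$ are the level-0 intervals. Recursively, group the level-$(j-1)$ intervals into runs of $N_j$, with an independent uniform offset, to form the level-$j$ intervals. This random hierarchy is the shared randomness. It is an odometer with its uniform measure, so it is stationary and ergodic under the block shift.

The last two subintervals of each interval are its *parity intervals*. Call an interval *free* if it is not contained in, or equal to, any parity interval. Free blocks have density $\delta$ almost surely. Since $\sum_j2/N_j<\infty$, the Borel-Cantelli lemma shows that almost surely every block lies in free intervals at all sufficiently high levels.

Load $m_0$ data bits into each free block. On each free level-$j$ interval, transmit the level-$j$ codeword of the data in its free blocks. The codes are systematic, so these prescriptions agree on nested free intervals. They therefore define the whole input sequence.

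To recover a free block, decode the level-$j$ interval containing it for each $j$, and take the eventual value of the estimates. Given the hierarchy and the data, the $j$th estimate is wrong with probability at most $\varepsilon_j$. These probabilities are summable, so almost surely all the data are recovered.

Finally, route $a_b=\lfloor n\rho\rfloor$ bits from every block into the free blocks by bracket matching. Condition (2) holds almost surely because $\delta m_0>n\rho$. The routing depends only on the hierarchy, so the decoder can undo it. ∎

### B. Proof of Lemma 2

In this proof all channel quantities refer to $\mathsf c'$, and we omit the primes. We use two published facts.

- For a channel $W$ with finite input alphabet and capacity $C$, there is an output law $Q$ with $D(W(\cdot|x)\Vert Q)\le C$ for every input $x$ [20].
- For every law $Q$ on a standard Borel space, there is a random element $U$, containing a sequence $\tilde Y_1,\tilde Y_2,\dots$ of samples from $Q$, with the following property. For each law $P\ll Q$ there is an index $J=J(P,U)$ such that $\tilde Y_J$ has law $P$ and $E\log J\le D(P\Vert Q)+2$. This is the Poisson functional representation [15, proof of Theorem 1].

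For $x\in\mathcal X^n$, let $W(\cdot|x)$ be the law of $Y_1^n$. Let $W_g(\cdot|x)$ be its conditional law given that $G=(S_0,S_n)$ equals $g$. Choose $Q$ for $W$ by the first fact. For every $x$,

$$E\,D(W_G(\cdot|x)\Vert Q)=D(W(\cdot|x)\Vert Q)+I(G;Y_1^n\mid X_1^n=x)\le C_n+2\log|\mathcal S|. \tag{12}$$

*Generating the output.* The shared randomness consists of the boundary states $G_b=(S_{bn},S_{(b+1)n})$ of a stationary copy of the state chain, together with independent copies $U_b$ of $U$. Fix an input sequence, with blocks $x^{(b)}$. In block $b$, the encoder computes

$$J_b=J\big(W_{G_b}(\cdot|x^{(b)}),U_b\big).$$

Given the boundary states, the selected samples are independent with laws $W_{G_b}(\cdot|x^{(b)})$. By the Markov property, the same is true of the output blocks of the channel itself. So the selected samples have exactly the required joint law. It remains to convey the indices $J_b$.

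*Conveying the indices.* Let $M=\lceil n\log|\mathcal X|\rceil$ and $\ell_b=\min(\lfloor\log J_b\rfloor,M)$. If $\ell_b<M$, describe $J_b$ by the $\ell_b$ binary digits after its leading one. If $\ell_b=M$, describe $x^{(b)}$ with $M$ bits; the decoder can then compute $J_b$ itself.

Use $\lceil\log(M+1)\rceil$ bits of block $b$ to send $\ell_b$. This leaves $s=\lfloor n\rho\rfloor-\lceil\log(M+1)\rceil$ slots per block. By (12) and (1), for all large $n$,

$$E\ell_b\le C_n+2\log|\mathcal S|+2\le s-1,$$

uniformly in $b$ and in the input.

The variable $\ell_b$ is a bounded function of $(G_b,U_b)$. By regularity, the covariances of these variables decay geometrically with distance, so a sum of $k$ consecutive terms has variance $O(k)$. Apply Chebyshev's inequality and the Borel-Cantelli lemma along square values of $k$, and use boundedness between squares. This gives, almost surely and for every $b$,

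$$\frac1k\sum_{j=b}^{b+k}(\ell_j-E\ell_j)\to0.$$

Hence (2) holds with $a_b=\ell_b$ and $s_b=s$. Send the descriptions by bracket matching. The decoder knows every $\ell_b$, so it reconstructs the matching and recovers every $J_b$. ∎

### C. Proof of Lemma 5

The argument is a stationary relative of the fact that isomorphisms between connected, locally finite Cayley graphs of $\mathbb Z$ are affine; see [18].

For a finite nonempty set $A$, let $\kappa(A)$ be the joint cumulant of $(Z_i)_{i\in A}$, and define $\kappa'(A)$ likewise. These numbers are invariant under translation. They determine the moments $E\prod_{i\in A}Z_i$, and hence the laws. By hypothesis, almost surely

$$\kappa'(A)=\kappa(\sigma(A))\quad\text{for all } A.$$

In particular $\kappa$ and $\kappa'$ agree on singletons.

Fix $m\ge2$ and $v\ne0$. Let $\mathcal F=\{A:|A|=m,\ \kappa(A)=v\}$, and define $\mathcal F'$ using $\kappa'$. Then $\sigma$ maps $\mathcal F'$ onto $\mathcal F$. It suffices to show that $\mathcal F=\mathcal F'$, and we may assume that both are nonempty.

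A set of size $m$ and large diameter has a large gap between consecutive elements. By regularity, the noise symbols on the two sides of the gap are asymptotically independent. A joint cumulant is a polynomial in the moments that vanishes when the variables split into two independent groups. Thus $\kappa(A)\to0$ as the diameter grows, and the members of $\mathcal F$ have bounded diameter. The same holds for $\mathcal F'$.

Join two integers by an edge if they lie in a common member of $\mathcal F$. By translation invariance, there is a finite set $D$ of positive integers such that $i$ and $j$ are joined exactly when $|i-j|\in D$. Define $D'$ in the same way from $\mathcal F'$. Almost surely, $\sigma$ is an isomorphism from the graph of $D'$ to the graph of $D$.

Let $k'=\max D'$, $k=\max D$ and $u_i=\sigma(i)-i$. We have $|\sigma(i+k')-\sigma(i)|\le k$, so $u_{i+k'}-u_i$ is bounded. Its mean is zero. To see this, truncate both terms to $[-L,L]$. The truncated difference has mean zero by stationarity and obeys the same bound, so dominated convergence applies as $L\to\infty$. Consequently

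$$k'=E[\sigma(i+k')-\sigma(i)]\le k.$$

Inversion of permutations commutes with conjugation by the shift, so $\sigma^{-1}$ also has stationary displacements. The same argument then gives $k\le k'$. Hence $\sigma(i+k)-\sigma(i)$ is at most $k$ and has mean $k$, so it equals $k$ almost surely, for every $i$.

It follows that $\sigma$ maps the edges of length $k$ onto the edges of length $k$. Delete them from both graphs and repeat. After finitely many steps we obtain

$$\sigma(i+l)=\sigma(i)+l\qquad\text{for all } i\in\mathbb Z,\ l\in D'.$$

So $\sigma(A)$ is a translate of $A$ for every $A\in\mathcal F'$. Both families are translation invariant and $\sigma$ maps $\mathcal F'$ onto $\mathcal F$, so $\mathcal F=\mathcal F'$. ∎
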